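# A latent normal shock in place of completeness in nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression with an additive error and a scalar endogenous regressor. The regressor contains an unobserved normal shock, which is independent of the pair formed by the error and the rest of the regressor. This feature is present in the Monte-Carlo design of Johannes, Van Bellegem & Vanhems (2010), but their theory does not use it. We show that it identifies the regression function up to an affine term without any instrument, if the error is integrable and its characteristic function is not compactly supported. A valid binary instrument that shifts the mean of the regressor then gives full identification. We also find the optimal rate for a Hölder function, a subgaussian error and a subexponential regressor. If the instrument takes $d$ values and satisfies a rank condition, the minimax mean square error is of exact order $(\log n)^{1-d}$. It is attained by a Landweber-Fridman iteration started at a minimum distance estimator.

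Keywords: Instrumental variable, Completeness, Entire functions, Minimax rate, Iterative method

JEL classifications: Primary C14; secondary C26

## 1 Introduction

When the error in the nonparametric regression model
$$Y=\varphi(Z)+\varepsilon$$
depends on the regressor, the conditional mean of $Y$ is the sum of $\varphi$ and of the unknown bias $\mathbb E(\varepsilon|Z)$. The usual remedy is an instrument $W$ with $\mathbb E(\varepsilon|W)=0$, which yields
$$\mathbb E(Y|W)=T\varphi,\qquad T\phi:=\mathbb E(\phi(Z)|W). \tag{1.1}$$
This equation determines $\varphi$ only if $T$ is injective, a condition known as completeness (Newey & Powell, 2003). Completeness fails whenever $Z$ is continuous and $W$ takes finitely many values (see Freyberger & Horowitz, 2015). When it holds and the problem is severely ill-posed, the optimal rate is a power of $\log n$ fixed by the regularity of $\varphi$ (Chen & Reiß, 2011).

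Johannes, Van Bellegem & Vanhems (2010), hereafter JVV, solve (1.1) by a projected Landweber-Fridman iteration. They illustrate it on the design
$$Y=\varphi(Z)+U,\qquad Z=1-3W-3W^2+5U+V, \tag{1.2}$$
where $U,V,W$ are normal, and they credit $W$ with the correction of the bias. However, $W$ is not the only exogenous source of variation in (1.2). The shock $V$ would also be a valid instrument if it were observed. Such shocks are natural in applications: a quantity chosen by an agent is often realized with an accidental deviation, and the outcome responds to the realized quantity. We ask how much of $\varphi$ is determined by the mere existence of $V$, and what is left for $W$ to do.

The answer is that $W$ is needed for a single number, a slope. Under a mild condition on the error, the law of $(Y,Z)$ determines $\varphi$ up to an affine function. The variance of $V$ may be unknown, and the dependence between $\varepsilon$ and $Z-V$ may be arbitrary. The relevance condition of the linear model can therefore replace completeness.

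We then quantify this result under Hölder and tail conditions. Without an instrument, the optimal rate for estimating $\varphi$ modulo polynomials of degree less than $d$ is $(\log n)^{1-d}$. An instrument with $d$ values supplies the missing polynomial under a rank condition, and the same rate is optimal for $\varphi$ itself. Each additional value of the instrument thus gains exactly one factor $\log n$.

Earlier identification results with discrete instruments strengthen the assumptions on $W$. Torgovitsky (2015) and D'Haultfœuille & Février (2015) use an instrument that is independent of the unobservables and a first stage that is monotone in a scalar unobservable. Sunada (2026) studies estimation in triangular models with an additive error. Dunker et al. (2014) and Centorrino et al. (2025) assume that $\varepsilon$ is independent of $W$ and solve a nonlinear integral equation. Independence between latent variables has also been used in place of instruments, either in linear models (Ebbes et al., 2005; Lewbel et al., 2024) or when the observed regressor has no effect of its own (Janzing et al., 2009; Schennach & Hu, 2013).

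The closest idea is that of Lee (2008) and Eckles et al. (2020). There, exogenous noise in a running variable makes the confounding smooth, so that a jump can be given a causal meaning. We use the whole conditional law of $Y$ to recover the smooth part of $\varphi$ as well. To our knowledge, this identification result and the rates are new. The method is inspired by the proofs of Cramér's decomposition theorem and of Sapogov's stability version of it (see Linnik & Ostrovskii, 1977), and by the uncertainty principle of Hardy (1933).

Section 2 gives the model and the identification result, and Section 3 defines the estimator. Sections 4 and 5 derive the rates without and with instruments. The technical proofs are in the Appendix.

## 2 Model and assumptions

The variables $Y$ and $Z$ are real. We write $\|\cdot\|$ for the norm of $L^2_Z$, $|\cdot|$ for Euclidean and spectral norms, and $\gamma_\nu$ for the $N(0,\nu^2)$ density.

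**Assumption 2.1** (Latent normal shock). *We have $\mathbb E|\varepsilon|<\infty$ and $Z=X+V$, where $V\sim N(0,\nu^2)$ for some $\nu>0$ and $V$ is independent of $(X,\varepsilon)$.*

Neither $X$ nor $V$ is observed. A *structure* consists of a measurable function $\varphi$, a number $\nu>0$ and a law for $(X,\varepsilon)$ with $\mathbb E|\varepsilon|<\infty$. To each structure we attach
$$A(t,z):=\mathbb E\big[e^{it\varepsilon}\gamma_\nu(z-X)\big],\qquad f(z):=A(0,z).$$
Then $f$ is the density of $Z$, and Bayes' formula gives
$$f(z)\,\mathbb E\big(e^{itY}\,\big|\,Z=z\big)=e^{it\varphi(z)}A(t,z). \tag{2.1}$$
For real $t$, the function $A(t,\cdot)$ is entire and bounded by $\gamma_\nu(0)\exp\{(\operatorname{Im}z)^2/2\nu^2\}$. When two structures are compared, we index them by $0$ and $1$ and set $\Delta:=\varphi_1-\varphi_0$.

**Theorem 2.1.** *Suppose that two structures give the same conditional law of $Y$ given $Z=z$ for almost every $z$ in a set $I$ of positive Lebesgue measure. Then $\Delta$ agrees almost everywhere on $I$ with a polynomial of degree at most two. If the characteristic function of $\varepsilon$ is not compactly supported in one of the two structures, the degree is at most one.*

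*Proof.* Let $B_0:=A_0f_1$ and $B_1:=A_1f_0$. Both are entire in $z$ and bounded by $Ce^{\kappa|z|^2}$, where $C$ and $\kappa$ do not depend on $t\in\mathbb R$. By (2.1), for almost every $z\in I$ and all real $t$,
$$B_0(t,z)=e^{it\Delta(z)}B_1(t,z).$$
The conditional means also agree. Hence $\Delta$ coincides at these points with
$$D(z):=\frac{\mathbb E_0[\varepsilon\gamma_{\nu_0}(z-X)]}{f_0(z)}-\frac{\mathbb E_1[\varepsilon\gamma_{\nu_1}(z-X)]}{f_1(z)},$$
which is meromorphic on $\mathbb C$ and real on $\mathbb R$. By the identity theorem, $B_0=e^{itD}B_1$ away from the poles of $D$.

Fix $t\neq0$ with $\mathbb E_0e^{it\varepsilon}\ne0$. Since $\int A_0(t,x)\,dx=\mathbb E_0e^{it\varepsilon}$, neither $B_0(t,\cdot)$ nor $B_1(t,\cdot)$ vanishes identically. Thus $e^{itD}=B_0/B_1$ is meromorphic. A pole of $D$ would be an essential singularity of $e^{itD}$, so $D$ is entire. Write $D(z)=\sum_jD_jz^j$.

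The bounds on $B_0$ and $B_1$ together give
$$\log|B_0(t,z)|\le \log C+\kappa|z|^2-(t\operatorname{Im}D(z))^+ .$$
Let $\operatorname{av}_r$ denote the average over the circle $|z|=r$. By Jensen's formula, $\operatorname{av}_r\log|B_0|$ is finite and nondecreasing in $r$. Therefore $\operatorname{av}_r(t\operatorname{Im}D)^+\le\kappa r^2+C_t$ for $r\ge1$. Since $\operatorname{av}_r\operatorname{Im}D=\operatorname{Im}D(0)=0$, we get for $j\ge1$
$$|t|\,|D_j|\,r^j\le2\operatorname{av}_r|t\operatorname{Im}D|\le4(\kappa r^2+C_t).$$
Letting $r\to\infty$ gives $D_j=0$ for $j\ge3$, and $|tD_2|\le4\kappa$. Under the additional hypothesis, which by symmetry we may place on structure $0$, we can take $|t|$ arbitrarily large. Then $D_2=0$. □

**Corollary 2.2.** *Suppose that Assumption 2.1 holds and that the characteristic function of $\varepsilon$ is not compactly supported. If $\mathbb E(\varepsilon|W)=0$, $\mathbb E|Z|<\infty$ and $\mathbb E(Z|W)$ is not constant, then the law of $(Y,Z,W)$ determines $\varphi$ almost everywhere.*

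*Proof.* Two candidates differ by some $a+bz$, and $a+b\,\mathbb E(Z|W)=0$ forces $a=b=0$. □

**Remark 2.1.**

1. The condition on the characteristic function holds if $\varepsilon$ has an exponential moment, since that function is then analytic.

2. Under this condition, a nonlinear bias must leave a trace in the residuals. Indeed, suppose that $Y$ is integrable and that $Y-\mathbb E(Y|Z)$ is independent of $Z$. The data are then also generated by an exogenous structure with regression function $\mathbb E(Y|Z=\cdot)$. By the theorem, $\mathbb E(\varepsilon|Z)$ is affine.

3. Normality is used only through a growth bound. Suppose that the shock densities are entire and bounded by $C\exp(\kappa|\operatorname{Im}z|^\varrho)$. The same proof gives a degree at most $\varrho$ in the first statement, and less than $\varrho$ in the second.

**Example 2.1.** Consider (1.2) with $U,V,W$ independent. JVV restrict $Z$ to $[0,1]$, which does not change the law of $Y$ given $Z=z$ for $z\in(0,1)$. By Theorem 2.1, their function is identified on this interval up to an affine term, without the use of $W$.

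No more can be learned without $W$. For any $a$ and $b$, the pair $(Z,U-a-bZ)$ is a function of $W$ plus an independent nondegenerate normal vector. That vector has an independent summand $(V',0)$, with $V'$ normal of small positive variance. Hence $\varphi(z)+a+bz$ belongs to a structure with the same law of $(Y,Z)$. □

For the rates, fix integers $\tau,d\ge1$. Let $\boldsymbol\phi(z):=(1,z,\dots,z^{d-1})'$, let $\Phi_d$ be the span of its components, and let $P_Z$ be the orthogonal projection of $L^2_Z$ onto $\Phi_d$.

**Assumption 2.2** (Regularity). *We have $\nu\ge1/\tau$, $\mathbb Ee^{\varepsilon^2/\tau}\le2$, $\mathbb Ee^{|Z|/\tau}\le2$, $|\varphi(0)|\le\tau$, and*
$$|\varphi(z)-\varphi(z')|\le\tau|z-z'|^{1/\tau}\quad\text{whenever }|z-z'|\le1 .$$

These structures form a class $\mathcal S(\tau)$, which increases with $\tau$. They satisfy $|\varphi(z)|\le\tau(2+|z|)$.

**Assumption 2.3** (Instruments). *We have $\mathbb E(\varepsilon|W)=0$. For a given finite vector of functions $\boldsymbol\psi$ with $\mathbb E|\boldsymbol\psi(W)|^4\le\tau$, the matrix $M:=\mathbb E[\boldsymbol\psi(W)\boldsymbol\phi(Z)']$ satisfies $|Ma|\ge|a|/\tau$ for all $a\in\mathbb R^d$.*

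If $W$ takes $d$ values, we use their indicators for $\boldsymbol\psi$. The rank condition then asks that the matrix of conditional moments $\mathbb E(Z^j|W=w)$, $0\le j<d$, be invertible. For $d=2$ this is the relevance condition of Corollary 2.2.

From now on, $c$, $C$ and the constants in $\lesssim$ are positive and depend only on $\tau$ and $d$.

## 3 Estimation and regularization

We observe $n$ independent copies $(Y_l,Z_l,W_l)$ of $(Y,Z,W)$. Neither of the two steps below requires knowledge of $\tau$ or $\nu$.

### 3.1 Minimum distance step

Let $\operatorname{dist}$ be the Wasserstein distance of order one between laws on $\mathbb R^2$. Let $\mathbb P_S$ be the law of $(Y,Z)$ under the structure $S$, and let $\widehat{\mathbb P}$ be the empirical law. By separability, for each integer $\sigma\ge1$ we can fix a countable list of structures whose laws are dense in $\{\mathbb P_S:S\in\mathcal S(\sigma)\}$, the structures being taken from $\mathcal S(\sigma)$.

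Take the smallest $\sigma\le\log n$ whose list contains a structure with $\operatorname{dist}(\widehat{\mathbb P},\mathbb P_S)<n^{-1/4}$. Let $\widetilde S$ be the first such structure and $\widetilde\varphi$ its regression function. If there is none, put $\widetilde\varphi=0$. In all cases,
$$|\widetilde\varphi(z)|\le(2+|z|)\log n. \tag{3.1}$$

**Proposition 3.1.** *Let the true structure $S$ belong to $\mathcal S(\tau)$, and let $n\ge e^\tau$. With probability at least $1-Cn^{-1/4}\log n$, the structure $\widetilde S$ exists, belongs to $\mathcal S(\tau)$, and satisfies $\operatorname{dist}(\mathbb P_{\widetilde S},\mathbb P_S)\le2n^{-1/4}$.*

*Proof.* For laws on $\mathbb R^2$ with a bounded third moment, the expected distance to the empirical law is $O(n^{-1/2}\log n)$, uniformly (Fournier & Guillin, 2015, Theorem 1). By Markov's inequality, $\operatorname{dist}(\widehat{\mathbb P},\mathbb P_S)<n^{-1/4}$ with the stated probability. On that event, the list of level $\tau$ contains an admissible structure, so the selected level is at most $\tau$. The triangle inequality concludes. □

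### 3.2 Iterative step

We now apply the iteration of JVV to the residuals, in the fixed space $\Phi_d$. Put
$$\widehat M:=\frac1n\sum_{l=1}^n\boldsymbol\psi(W_l)\boldsymbol\phi(Z_l)',\qquad \widehat v:=\frac1n\sum_{l=1}^n\boldsymbol\psi(W_l)\{Y_l-\widetilde\varphi(Z_l)\},$$
and $\mu:=\max(1,|\widehat M|)$. Starting from $\widehat a_0=0$, compute
$$\widehat a_{k+1}=\widehat a_k-\mu^{-2}\widehat M'(\widehat M\widehat a_k-\widehat v),\qquad k=0,\dots,K-1 .$$
The estimator is
$$\widehat\varphi:=\widetilde\varphi+\widehat a_K'\boldsymbol\phi . \tag{3.2}$$

## 4 Convergence without instruments

The main technical result is a quantitative form of Theorem 2.1.

**Theorem 4.1.** *Let $S_0,S_1\in\mathcal S(\tau)$ and $\operatorname{dist}(\mathbb P_{S_0},\mathbb P_{S_1})\le\eta$, where $0<\eta\le1/2$. There is a polynomial $p\in\Phi_d$, with coefficients bounded by $C$, such that*
$$|\varphi_1(z)-\varphi_0(z)-p(z)|\le C\,\{\log(1/\eta)\}^{(1-d)/2}\,(1+|z|)^{4d}\qquad\text{for all }z\in\mathbb R .$$

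The proof is in Appendix B. It approximates $\Delta$ by a meromorphic function that is of size $O(R)$ on most of a disc of radius $R\asymp\sqrt{\log(1/\eta)}$. If there were no poles, the Taylor remainder of order $d$ would be $O(R^{1-d})$. Poles can no longer be excluded when the two laws are merely close, so their contribution is bounded scale by scale.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for $n\ge\max(e^\tau,256)$,*
$$\mathbb E\|(I-P_Z)(\widetilde\varphi-\varphi)\|^2\lesssim(\log n)^{1-d}.$$

*Proof.* On the event of Proposition 3.1, Theorem 4.1 gives a vector $a$ with $|a|\le C$ and
$$|\varphi(z)-\widetilde\varphi(z)-a'\boldsymbol\phi(z)|\le C(\log n)^{(1-d)/2}(1+|z|)^{4d}. \tag{4.1}$$
The moments of $Z$ are bounded, so this event contributes $O((\log n)^{1-d})$. By (3.1), its complement contributes $O(n^{-1/4}\log^3n)$. □

The estimator $\widetilde\varphi$ does not depend on $d$, so it attains all these rates at once. Theorem 5.2 shows that each of them is optimal for large $\tau$.

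## 5 Convergence with finitely many instruments

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.3 hold, that $n\ge\max(e^\tau,256)$ and that $1\le K\le\log n$. Then the estimator (3.2) satisfies*
$$\mathbb E\|\widehat\varphi-\varphi\|^2\lesssim(\log n)^{1-d}+e^{-cK}.$$
*In particular, $K=\lfloor\log n\rfloor$ gives the rate $(\log n)^{1-d}$.*

*Proof.* Write $\widehat a_K=N\widehat v$, with $N:=\mu^{-2}\sum_{k<K}(I-\mu^{-2}\widehat M'\widehat M)^k\widehat M'$. To a singular value $s>0$ of $\widehat M$ corresponds the singular value
$$\frac{1-(1-s^2/\mu^2)^K}{s}\le\min\big(1/s,\sqrt K\big)$$
of $N$. Let $\mathcal G$ be the intersection of the event of Proposition 3.1 with $\{|\widehat M-M|\le1/(2\tau)\}$. By that proposition and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\lesssim n^{-1/4}\log n$.

On $\mathcal G$, take $a$ as in (4.1). We have
$$\widehat a_K-a=-(I-\mu^{-2}\widehat M'\widehat M)^Ka+N(\widehat v-\widehat Ma).$$
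The singular values of $\widehat M$ lie in $[1/(2\tau),C]$, so $|\widehat a_K-a|\lesssim e^{-cK}+|\widehat v-\widehat Ma|$. Moreover, by (4.1),
$$|\widehat v-\widehat Ma|\lesssim\Big|\frac1n\sum_l\boldsymbol\psi(W_l)\varepsilon_l\Big|+(\log n)^{(1-d)/2}\,\frac1n\sum_l|\boldsymbol\psi(W_l)|(1+|Z_l|)^{4d}.$$
The second moment of the right side is $O(n^{-1}+(\log n)^{1-d})$. Together with (4.1), this gives the required bound on $\mathcal G$.

On $\mathcal G^c$, the bounds (3.1) and $|N|\le\sqrt K$ give
$$\|\widehat\varphi-\varphi\|\lesssim(\log n)^{3/2}\Big\{1+\frac1n\sum_l|\boldsymbol\psi(W_l)|(1+|Z_l|+|\varepsilon_l|)\Big\}.$$
The term in braces has a bounded third moment. By Hölder's inequality, $\mathcal G^c$ contributes at most $C\,\mathbb P(\mathcal G^c)^{1/3}\log^3n$, which is negligible. □

**Theorem 5.2.** *For each $d\ge1$ there is a $\tau_d$ with the following property. Let $\tau\ge\tau_d$, and consider all models satisfying Assumptions 2.1–2.3 in which $W$ is uniform on $\{1,\dots,d\}$ and $\boldsymbol\psi$ is the vector of indicators. Then, for all large $n$,*
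$$\inf_{\check\varphi}\ \sup\ \mathbb E\|(I-P_Z)(\check\varphi-\varphi)\|^2\ge c\,(\log n)^{1-d},$$
*where the supremum is over these models and the infimum is over all estimators based on $(Y_l,Z_l,W_l)_{l\le n}$. A fortiori, the same bound holds for $\mathbb E\|\check\varphi-\varphi\|^2$.*

*Proof.* Define the seminorm $[\phi]:=\min_{p\in\Phi_d}\|\phi-p\|_{L^2[0,1]}$. By (B.1) below, the density of $Z$ is bounded from below on $[0,1]$, so $[\phi]\lesssim\|(I-P_Z)\phi\|$. Lemma C.1 provides two models with $[\Delta]^2\ge c(\log n)^{1-d}$ whose sample laws are at total variation distance $o(1)$. Since $[\check\varphi-\varphi_0]+[\check\varphi-\varphi_1]\ge[\Delta]$, the error is at least $[\Delta]/2$ with probability at least $1/2-o(1)$ in one of the two models. □

**Remark 5.1.**

1. The minimax rate is thus $1/\log n$ with a binary instrument, and $1/\log^2n$ with three values. The Hölder exponent of $\varphi$ and the lower bound on $\nu$ affect only the constants in Theorem 5.1. A sufficiently large multiple of $\log\log n$ iterations is already enough.

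2. Suppose that $T$ is injective on polynomials, and take bounded functions $\psi_1,\psi_2,\dots$ with dense span in $L^2_W$. For every $d$, finitely many of them give $M$ full column rank. Under Assumptions 2.1 and 2.2, any prescribed negative power of $\log n$ is then attainable with no source condition. By comparison, Theorem 5.1 of JVV gives the power set by their weak source condition. There is no conflict with the known lower bounds for (1.1), which do not impose Assumption 2.1.

3. The untruncated design (1.2), with a Lipschitz $\varphi$, satisfies our assumptions for every $d$, with a suitable $\tau$. Take $\boldsymbol\psi(w)=(1,w,\dots,w^{2d-2})'$ and note that $T$ maps a polynomial of degree $j$ to one of degree $2j$.

4. The first step establishes what is statistically possible. We do not claim that it can be computed efficiently. The lower bound concerns the condition $\mathbb E(\varepsilon|W)=0$, and it does not cover the smaller model in which $\varepsilon$ is independent of $W$.

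# APPENDIX

## A Three facts on holomorphic functions

**Lemma A.1.** *Let $H$ be entire on $\mathbb C^k$. Suppose that $|H(\zeta)|\le\kappa e^{\kappa|\operatorname{Im}\zeta|^2}$ everywhere and that $|H(x)|\le\xi e^{|x|^2}$ on $\mathbb R^k$. Then $|H(\zeta)|\le\sqrt{\kappa\xi}\,e^{(2\kappa+1)|\zeta|^2}$ everywhere.*

*Proof.* Put $H^*(\zeta):=H(\zeta)\exp(-\sum_j\zeta_j^2)$ and fix $x,y\in\mathbb R^k$. The function $u\mapsto H^*(x+uy)$ is bounded by $\xi$ on $\mathbb R$, and by $\kappa e^{4(\kappa+1)|y|^2}$ on the strip $0\le\operatorname{Im}u\le2$. Apply the three lines theorem at $u=i$. □

**Lemma A.2.** *Let $h_0,h_1$ be entire, with $h_j(0)=1$ and $|h_j|\le e^Q$ on $|t|\le4R$, where $Q\ge1$. There is a point $|t|\le R$ at which $|h_j(t)|\ge e^{-CQ}$ and $|h_j'(t)/h_j(t)|\le CQ/R$ for both $j$. Here $C$ is an absolute constant.*

*Proof.* Rescale so that $R=1$, and let $h$ be either function. By Jensen's formula, $h$ has at most $Q/\log2$ zeros $a$ in $|t|<2$. Divide $h$ by the corresponding factors $b_a(t)=2(t-a)/(4-\bar at)$. The quotient $h^*$ has no zero in that disc, is bounded there by $e^Q$, and satisfies $|h^*(0)|\ge1$.

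Thus $Q-\log|h^*|$ is harmonic, nonnegative, and at most $Q$ at the origin. By Harnack's inequality, this function and its gradient are $O(Q)$ on the unit disc. Furthermore, the integral of $|\log|b_a||+|b_a'/b_a|$ over the unit disc is bounded uniformly in $a$. The average of $\sum_j(|\log|h_j||+|h_j'/h_j|)$ over that disc is therefore $O(Q)$, and some point does not exceed the average. □

The third fact is Cartan's minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11).

**Lemma A.3.** *Let $h$ be entire, with $h(0)=1$ and $|h|\le e^Q$ on $|z|\le2er$. For every $H\ge2$, we have $|h(z)|\ge e^{-HQ}$ on $|z|\le r$ outside finitely many discs whose radii sum to at most $6e^{3-H}r$.*

## B Proof of Theorem 4.1

By moving an independent part of $V$ into $X$, we may take $\nu=1/\tau$ in both structures. We have $|e^{it\varepsilon}|\le\exp\{\tau(\operatorname{Im}t)^2/4+\varepsilon^2/\tau\}$, so $A_j$ is entire on $\mathbb C^2$. Also $\mathbb E|X|\le C$, so $|X|\le2C$ with probability at least $1/2$. Consequently,
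$$|A_j(t,z)|\le Ce^{C(\operatorname{Im}t)^2+C(\operatorname{Im}z)^2},\qquad f_j(x)\ge ce^{-Cx^2}\quad(x\in\mathbb R). \tag{B.1}$$

Put $\xi:=\eta^{1/(3\tau)}$ and define $R>0$ by $\sqrt\xi=e^{-\Lambda R^2}$. The constant $\Lambda\ge1$ is fixed in Step 2, and the constants that appear before that choice do not depend on it. We may assume that $R$ is large, since otherwise $p=0$ satisfies the claim.

*Step 1: the real line.* Let $k$ be the triangular probability density centred at $x$ with half-width $h=\eta^{1/3}$. The function $(y,z)\mapsto e^{ity}k(z)$ has Lipschitz constant at most $(1+|t|)h^{-2}$. Its two expectations therefore differ by at most $(1+|t|)\eta^{1/3}$. By (2.1) and the Hölder condition, its expectation under $S_j$ is within $C(1+|t|)h^{1/\tau}$ of $e^{it\varphi_j(x)}A_j(t,x)$. Hence
$$\big|A_0(t,x)-e^{it\Delta(x)}A_1(t,x)\big|\le C\xi(1+|t|)\qquad(t,x\in\mathbb R). \tag{B.2}$$

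Define
$$g(z):=-i\,\partial_t(A_0-A_1)(0,z),\qquad D:=g/f_1 .$$
The function $D$ is meromorphic and real on $\mathbb R$. As a function of $t$, the difference in (B.2) has derivative $i\{g(x)-\Delta(x)f_1(x)\}$ at $0$, and its second derivative is bounded by $C(1+|x|)^2$. Taylor's formula between $0$ and $\sqrt\xi$, together with (B.1), yields
$$|D(x)-\Delta(x)|\le C\sqrt\xi\,e^{Cx^2}\qquad(x\in\mathbb R). \tag{B.3}$$

*Step 2: the complex plane.* We claim that
$$|D(z)|\le CR\quad\text{whenever }|z|\le R\text{ and }|f_1(z)|\ge e^{-R^2}. \tag{B.4}$$
Since $\Delta$ need not be analytic, we first eliminate it from (B.2). Omitting the argument $z$ on the right, set
$$G(t,s,z):=A_0(t+s)A_1(t)A_1(s)-A_1(t+s)A_0(t)A_0(s).$$
This expression vanishes if each $A_0(u)$ is replaced by $e^{iu\Delta}A_1(u)$. So (B.2) gives $|G|\le C\xi(1+|t|+|s|)$ on $\mathbb R^3$. It also gives $|f_0-f_1|\le C\xi$ on $\mathbb R$. By Lemma A.1 and Cauchy's estimate, for complex $|t|,|z|\le R$,
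$$|\partial_sG(t,0,z)|+|f_0(z)-f_1(z)|\le Ce^{(C-\Lambda)R^2}. \tag{B.5}$$

Let $z$ be as in (B.4). For large $\Lambda$, we have $|f_0(z)-f_1(z)|\le|f_1(z)|/2$. Lemma A.2 then applies to $h_j=A_j(\cdot,z)/f_j(z)$ with $Q=CR^2$. It gives a point $|t|\le R$ at which $|A_j|\ge e^{-CR^2}$ and $|\partial_tA_j/A_j|\le CR$ for both $j$. Direct differentiation shows that, at this point,
$$ig=f_1\frac{\partial_tA_0}{A_0}-f_0\frac{\partial_tA_1}{A_1}-\frac{\partial_sG(t,0,z)}{A_0A_1}.$$
Dividing by $f_1$ and using (B.5), we obtain $|D(z)|\le CR+Ce^{(C-\Lambda)R^2}$. A sufficiently large $\Lambda$ proves (B.4).

*Step 3: the poles.* Let
$$E:=\{|z|\le R:|f_1(z)|<e^{-R^2}\},\qquad J:=[-R^{1/3},R^{1/3}].$$
Let $1\le r\le r_0:=c_0R$, where $c_0<1$ is a small constant. Apply Lemma A.3 to $f_1/f_1(0)$, with $Q=Cr^2$ and $H=R^2/(2Q)$. Since $f_1(0)e^{-R^2/2}\ge e^{-R^2}$, the set $E\cap\{|z|\le r\}$ is covered by finitely many open discs of total radius at most $r\omega(r)$, where
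$$\omega(r):=Ce^{-cR^2/r^2}.$$
We choose $c_0$ so that $H\ge2$ and $\omega(r)\le1/8$ throughout this range.

Put $r_k:=2^{-k}r_0$, and let $m$ be the last index with $r_m\ge8R^{1/3}$. From the covering at scale $r_k$ we retain the following discs.

- For $k<m$, we keep those that meet $E\cap\{r_{k+1}<|z|\le r_k\}$. Their points satisfy $|\zeta|\ge r_k/4\ge4R^{1/3}$. Hence $|\zeta-x|\ge r_k/8$ for $x\in J$.
- For $k=m$, we keep those that meet $E$. Their total radius is at most $Ce^{-cR^{4/3}}$. By (B.1), $f_1\ge ce^{-CR^{2/3}}$ on $J$, and $|f_1'|\le C$ on $|\operatorname{Im}z|\le1$. So $E$, and therefore these discs, are at distance at least $ce^{-CR^{2/3}}$ from $J$.

Let $\Omega$ be the disc $|z|<r_0$ with the closures of the retained discs removed. It contains $J$, and its boundary consists of finitely many circular arcs. Its closure avoids $E$. Thus $D$ is holomorphic near $\overline\Omega$, and $|D|\le CR$ on $\overline\Omega$ by (B.4).

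Let $p\in\Phi_d$ be the Taylor polynomial of $D$ at $0$. For $x\in J$, Cauchy's formula gives
$$D(x)-p(x)=\frac{x^d}{2\pi i}\int_{\partial\Omega}\frac{D(\zeta)}{\zeta^d(\zeta-x)}\,\mathrm d\zeta .$$
Bounding separately the outer circle and the discs of each scale, we find
$$|D(x)-p(x)|\le CR|x|^d\Big\{r_0^{-d}+\sum_{k<m}r_k^{-d}\omega(r_k)+e^{CR^{2/3}-cR^{4/3}}\Big\}\le CR^{1-d}|x|^d,$$
because $\sum_k2^{kd}e^{-c4^k}<\infty$.

With (B.3), this gives $|\Delta(x)-p(x)|\le CR^{1-d}(1+|x|)^d$ on $J$. In particular $p$ is bounded on $[0,1]$, so its coefficients are bounded by $C$. Outside $J$ we have $R<|x|^3$, and so
$$|\Delta(x)-p(x)|\le C(1+|x|)^d\le CR^{1-d}(1+|x|)^{4d}.$$
Since $R^2=\log(1/\eta)/(6\tau\Lambda)$, the theorem follows. □

## C A least favourable pair

**Lemma C.1.** *For a suitable $\tau_d$ and all large $n$, there are two models as in Theorem 5.2, with $\tau=\tau_d$, such that $[\varphi_1-\varphi_0]^2\ge c(\log n)^{1-d}$ and the two laws of $(Y,Z,W)$ are at total variation distance $O(n^{-2})$. In both models, $V$ is standard normal and independent of $(X,\varepsilon,W)$.*

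*Proof.* Put $R^2:=30\log n$ and $\gamma:=\gamma_1$. In model $0$, let $\varphi_0=0$ and $X=W+\sqrt3\,U$, where $U,V,\varepsilon$ are standard normal and $U,V,\varepsilon,W$ are independent. Given $W=w$, the regressor has density $f_w(z):=\gamma_2(z-w)$.

*Step 1: the perturbation.* In model $0$, $\mathbb E(Z^j|W=w)$ is a monic polynomial of degree $j$ in $w$. The matrix of these moments for $j<d$ is therefore invertible. By dominated convergence, the conditional moments of $R\sin(Z/R)$ tend to those of $Z$. So for large $R$ there is a monic polynomial $p_R$ of degree $d$, with bounded coefficients, such that $\mathbb E_0\{p_R(R\sin(Z/R))|W\}=0$. Define
$$\varphi_1(z)=\Delta(z):=\delta R^{1-d}p_R\big(R\sin(z/R)\big).$$
Then $\mathbb E_0(\Delta(Z)|W)=0$ and $R^{d-1}[\Delta]\to\delta[z^d]>0$.

On $|\operatorname{Im}z|\le2R$ we have $|\Delta|\le C\delta R$. By Cauchy's estimates, we can fix $\delta>0$, depending only on $d$, so that $|\Delta(0)|\le1$ and
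$$|\Delta|\le\frac R{100},\qquad|\Delta'|\le\frac1{100},\qquad|\Delta''|\le\frac1{100R}\qquad\text{on }|\operatorname{Im}z|\le R. \tag{C.1}$$
Model $1$ would reproduce the data of model $0$ if $(\varepsilon,Z)$ had, given $W=w$, the density
$$F(u,z):=\gamma(u+\Delta(z))f_w(z).$$
We show that $F$ is very close to the convolution in $z$ of a probability density with $\gamma$.

*Step 2: approximate deconvolution.* We truncate the classical inversion formula for the Weierstrass transform (Hirschman & Widder, 1955) and set
$$q(u,x):=\int_{-R}^RF(u,x+iv)\gamma(v)\,\mathrm dv .$$
This function is real, by conjugate symmetry. For $|v|\le R$, (C.1) gives $|\operatorname{Im}\Delta(x+iv)|\le|v|/100$, whence
$$|F(u,x+iv)|\le\gamma\big(u+\operatorname{Re}\Delta(x+iv)\big)f_w(x)\,e^{v^2/4}. \tag{C.2}$$
The convolution of $q$ with $\gamma$ in the second variable is
$$(q*\gamma)(u,z)=\iint_{|v|\le R}F(u,z+v'+iv)\gamma(v)\gamma(v')\,\mathrm dv\,\mathrm dv' .$$
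By the mean value property, the disc $|v'+iv|\le R$ contributes exactly $(1-e^{-R^2/2})F(u,z)$. By (C.2), the rest has norm at most $e^{R^2/4}e^{-R^2/2}$ in $L^1(\mathbb R^2)$. Moreover, (C.1), (C.2) and $\int e^{v^2/4}\gamma(v)\,\mathrm dv=\sqrt2$ control $q$ outside the square $\Sigma:=[-R,R]^2$. Altogether,
$$\|q*\gamma-F\|_{L^1}\le2e^{-R^2/4},\qquad\iint_{\Sigma^c}|q|\le Ce^{-R^2/10}=Cn^{-3}. \tag{C.3}$$

*Step 3: positivity on $\Sigma$.* Fix $(u,x)\in\Sigma$. Up to a positive factor, $q(u,x)$ equals $\int_{-R}^Re^{\Psi(iv)}\,\mathrm dv$, where
$$\Psi(\zeta):=\frac{\zeta^2}2-\frac{(x+\zeta-w)^2}8-\frac{(u+\Delta(x+\zeta))^2}2 .$$
By (C.1), $|\Psi''-3/4|\le1/50$ on $|\operatorname{Im}\zeta|\le R$, and $|\Psi'(0)|\le0.3R$ for large $R$. Thus $\Psi$ has a real critical point $\zeta^*$ with $|\zeta^*|\le R/2$, and
$$\big|\Psi(\zeta^*+s)-\Psi(\zeta^*)-3s^2/8\big|\le|s|^2/100\qquad(|\operatorname{Im}s|\le R).$$
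Move the segment of integration to the line $\operatorname{Re}\zeta=\zeta^*$, and divide by $e^{\Psi(\zeta^*)}>0$. The two horizontal segments contribute at most $Re^{-R^2/4}$ in modulus. Since $\operatorname{Re}e^b\ge2-e^{|b|}$, the real part of the vertical contribution is at least
$$\int_{-R}^Re^{-3v^2/8}\big(2-e^{v^2/100}\big)\,\mathrm dv,$$
which exceeds $2$ for large $R$. Hence $q>0$ on $\Sigma$.

*Step 4: model 1.* Let $\bar q$ be the probability density proportional to $q\mathbb 1_\Sigma$. By (C.3), the normalizing constant is $1+O(n^{-3})$, and $\|\bar q*\gamma-F\|_{L^1}=O(n^{-3})$. We have $\iint uF=-\mathbb E_0(\Delta(Z)|W=w)=0$ and $\iint_{|u|>R}|u|F=O(n^{-3})$. The mean $m_w$ of the first coordinate under $\bar q$ is therefore $O(Rn^{-3})$.

Given $W=w$, draw $(\varepsilon+m_w,X)$ from $\bar q$ and draw $V$ independently. Set $Z=X+V$ and $Y=\Delta(Z)+\varepsilon$. Then $\mathbb E(\varepsilon|W)=0$ exactly. Translating $F$ by $m_w$ in its first variable changes it by at most $|m_w|$ in $L^1$. So the law of $(\varepsilon,Z,W)$ is within $O(Rn^{-3})$, in total variation, of the law of $(Y-\Delta(Z),Z,W)$ in model $0$. The same bound follows for the two laws of $(Y,Z,W)$.

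It remains to check the assumptions. The function $\Delta$ is $1$-Lipschitz on $\mathbb R$, with $|\Delta(z)|\le1+|z|$. Choose $\tau_d\ge31$ so large that model $0$ satisfies Assumption 2.2, together with
$$\mathbb E_0e^{(|Y|+1+|Z|)^2/\tau_d}\le\tfrac32,\qquad\mathbb E_0e^{|Z|/\tau_d}\le\tfrac32,\qquad|Ma|\ge2|a|/\tau_d .$$
Couple the two models so that their observations agree outside an event of probability $O(Rn^{-3})$. In model $1$ we have $|\varepsilon|\le R+1$, so $e^{\varepsilon^2/\tau_d}\le n$ for large $n$. We also have $|Z|\le R+|V|$. By the Cauchy-Schwarz inequality, the exceptional event contributes $o(1)$ to the two exponential moments and to the entries of $M$. Model $1$ thus satisfies Assumptions 2.1–2.3 for large $n$. □
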